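\documentclass[journal,11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Po}{\mathsf{Poisson}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\sH}{\mathsf{H}}
\allowdisplaybreaks
\title{Block Memoryless Approximations to the Capacity of LTI-Poisson Networks with Unlimited Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
The capacity region of a single-hop LTI-Poisson network with memory $k$ is known to be within a factor $r/(k+r)$ of that of a block memoryless network with $r$ output slots. Diffusion, however, has infinite memory. We remove the finite memory assumption, under an average intensity constraint and with or without a peak constraint. For reversible media, which include Brownian motion in any dimension with bounded absorbing receivers, we construct a block memoryless network with $r$ slots and finite input alphabets. Under a balance constraint on codewords, its capacity region is within $O(\log^3 r/r)$ of the true one. For arbitrary hitting probabilities, we code across blocks of at most $r$ slots, not necessarily consecutive, with a periodic schedule of input laws, and treat interference between blocks as noise. This loses $O(\log\log r/(\log r)^{1/3})$ in rate, with a constant that depends only on the number of nodes and the average intensity. An example without a peak constraint shows that the worst-case loss of the second method is at least of order $(\log r)^{-5/2}$.
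\end{abstract}

\section{Introduction}
In molecular communication via diffusion, a molecule released in one time slot may be absorbed many slots later. The resulting interference is a main obstacle to finding capacity; see the survey \cite{Survey}. In the linear time invariant Poisson (LTI-Poisson) model, each receiver observes Poisson counts whose means are convolutions of the inputs with sequences of hitting probabilities.

Arjmandi, Aminian, Gohari, Nasiri Kenari and Mitra \cite{Source} studied such networks when the hitting probabilities vanish beyond lag $k$. Building on work on linear intersymbol interference and multiple-access channels \cite{Hirt,Verdu}, they proved in their Theorem~1 that the capacity region $\cC$ obeys
\begin{equation}\label{eq:source}
\frac{r}{k+r}\,\cC_r\subseteq\cC\subseteq\cC_r .
\end{equation}
Here $\cC_r$ is $1/r$ times the capacity region of a block memoryless network with $k+r$ input slots and $r$ output slots.

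This result is accurate only for $r\gg k$, and free diffusion has $k=\infty$. For a point source and an absorbing ball, the probability $T(k)$ of absorption after lag $k$ has order $k^{-1/2}$ in dimensions one and three, and $1/\log k$ in dimension two \cite{Redner}. Cutting the response at $k$ perturbs the intensities by order $T(k)$, on top of the error of order $k/r$ in \eqref{eq:source}. The best choice of $k$ leaves error terms of order $r^{-1/3}$ and $1/\log r$, respectively. Discarding only the molecules that cross a block boundary still leaves $r^{-1/2}$ and $1/\log r$.

For finite-state channels, bounds are available from conditioning on the state \cite{Gallager}, from Markov inputs \cite{Chen} and from duality \cite{Huleihel}. For infinite memory, there are coding theorems for $\bar d$-continuous channels \cite{Gray}, which Hsieh and Yeh \cite{Hsieh} applied to molecular communication. These identify the capacity with a limiting expression. We know of no earlier bound that comes close to the rate $1/r$ for heavy-tailed diffusion, or that is uniform over all hitting probabilities.

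Our contributions, all under an average intensity constraint, are the following.
\begin{itemize}
\item For reversible media, a single constrained block memoryless network with $r$ slots determines $\cC$ within $O(\log^3r/r)$, however slowly $T(k)$ decays (Theorem~\ref{thm:rev}). For a point to point channel this gives a finite concave maximization (Corollary~\ref{cor:p2p}).
\item For arbitrary hitting probabilities, a periodic schedule of blocks with at most $r$ slots comes within $O(\log\log r/(\log r)^{1/3})$ of $\cC$ (Theorem~\ref{thm:gen}). Thus the block size needed for a given accuracy does not depend on the memory. For unimodal responses the loss decays as a power of $r$.
\item Such schedules cannot have a loss smaller than order $(\log r)^{-5/2}$ uniformly over the responses and peak constraints (Theorem~\ref{thm:low}).
\end{itemize}
Like \eqref{eq:source}, these results are reductions to memoryless networks, and they do not give formulas for memoryless broadcast or interference channels. They use the LTI-Poisson structure, whereas \eqref{eq:source} holds for every memory limited network.

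Section~\ref{sec:model} gives the model. Sections~\ref{sec:rev} and \ref{sec:gen} treat reversible and general networks. The appendices contain the proofs. Rates are measured in nats per slot.

\section{System Model}\label{sec:model}
We use the model of \cite{Source}, with $s$ transmitters and $d$ receivers. Write $[n]=\{1,\dots,n\}$. Link $(l,j)$ has hitting probabilities $p_{lj}(u)\ge0$, with $p_{lj}(u)=0$ for $u<0$ and $\sum_up_{lj}(u)\le1$. Given the inputs, the outputs are independent, and
\begin{equation}\label{eq:model}
Y_{j,t}\sim\Po\Big(\lambda_0+\sum_{l=1}^s\sum_{u\ge0}p_{lj}(u)X_{l,t-u}\Big),\qquad\lambda_0\ge0 .
\end{equation}
Inputs before time $1$ are zero. Every codeword of length $n$ satisfies $0\le x_{l,t}\le\mathsf A$ and $\sum_tx_{l,t}\le\alpha n$, where $0<\mathsf A\le\infty$ and $0<\alpha<\infty$. Boldface collects a quantity over all transmitters or all receivers. We put
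\[
T(k)=\max_{l,j}\sum_{u>k}p_{lj}(u),
\]
which tends to zero as $k\to\infty$.

Link $(l,j)$ carries a message $M_{lj}$, uniform on $[Q_{lj}]$, and the messages are independent. The capacity region $\cC$ consists of the tuples $R\ge0$ for which there are codes of lengths $n\to\infty$ with $\log Q_{lj}\ge nR_{lj}-o(n)$ and vanishing average error probability. It is closed.

For two regions, $\mathcal R\subseteq\mathcal R'+\epsilon$ means that $((R_{lj}-\epsilon)^+)_{l,j}\in\mathcal R'$ for every $R\in\mathcal R$. The letter $K$ denotes constants that depend only on $s$, $d$ and $\alpha$. The function
\[
g(a)=(1+a)\log(1+a)-a\log a
\]
is the largest entropy of a nonnegative integer random variable with mean $a$. It is increasing and concave.

\begin{definition}\label{def:rev}
The network is \emph{reversible with constant} $V\ge1$ if there are signed measures $\nu_{lj}$ on $[0,1]$, of total variation at most $V$, such that
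\[
p_{lj}(u)=\int\rho^{u-1}\,\nu_{lj}(d\rho)\qquad\text{for all }u\ge1 \quad(0^0=1).
\]
\end{definition}

\begin{example}
Let each molecule follow, until absorption, a continuous-time Markov process that is symmetric with respect to a measure $\mu$. The one-slot transition operator $P$ of the surviving molecule is self-adjoint on $L^2(\mu)$, with spectrum in $[0,1]$. Let $a_l$ be the density, after one slot, of a molecule from transmitter $l$. Let $b_j(y)$ be the probability that a molecule at $y$ is absorbed by receiver $j$ within one slot. If these functions are in $L^2(\mu)$, then $p_{lj}(u)=\langle a_l,P^{u-1}b_j\rangle$. By the spectral theorem, the network is reversible with $V=\max\{1,\max_{l,j}\|a_l\|\|b_j\|\}$.

This covers Brownian motion in any dimension, with zero or constant drift and bounded absorbing receivers. In that case $a_l$ and $b_j$ are bounded and have Gaussian decay, while the density of $\mu$ grows at most exponentially.
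\end{example}

\section{Capacity of Reversible Networks}\label{sec:rev}
In the outer bound of \cite{Source}, each transmitter chooses a fictitious past at the start of every block. We replace this past by a state from a finite set. We also require the states that a codeword uses to match, up to order, the states that it produces.

\begin{definition}\label{def:block}
A \emph{finite block network} of length $r$ is specified by a finite set $\cX\subset[0,\mathsf A]^r$, a finite state set $\cW$, a successor map $\Phi:\cW\times\cX\to\cW$, and maps $z_{lj}:\cW\to[0,\infty)^r$. It is memoryless. In one use, transmitter $l$ chooses any $(w_l,x_l)\in\cW\times\cX$, and the receivers observe independent counts
\[
Y_{j,t}\sim\Po\Big(\lambda_0+\sum_l\Big[z_{lj}(w_l)_t+\sum_{v=1}^tp_{lj}(t-v)x_{l,v}\Big]\Big),\qquad t\in[r].
\]
A code with inputs $(\mathbf w^{(b)},\mathbf x^{(b)})$, $b\in[m]$, is \emph{balanced} if, for every message tuple,
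\begin{enumerate}
\item $\sum_b\|x_l^{(b)}\|_1\le\alpha rm$ for each $l$, and
\item the list $(\Phi(\mathbf w^{(b)},\mathbf x^{(b)}))_{b\in[m]}$ is a permutation of $(\mathbf w^{(b)})_{b\in[m]}$, where $\Phi$ acts on each transmitter separately.
\end{enumerate}
The capacity region for balanced codes, divided by $r$, is denoted by $\cD_r$.
\end{definition}

\begin{theorem}\label{thm:rev}
Consider an LTI-Poisson network that is reversible with constant $V$. Let $r\ge2$, and let $k\ge1$ satisfy $T(k)\le1/r$. There is a finite block network of length $r$, with $|\cX|\le(r^2+1)^r$ and $\log|\cW|\le K\log^3(rkV)$, such that
\[
\cC\subseteq\cD_r+\epsilon_r,\qquad\cD_r\subseteq\cC+\epsilon_r,\qquad
\epsilon_r=K\,\frac{\log^2r\,\log(rV)}{r}.
\]
\end{theorem}

The tail affects the number of states but not the gap. The gap is also uniform in $\mathsf A$ and $\lambda_0$. Appendix~\ref{app:rev} proves the theorem and the next corollary.

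\begin{corollary}\label{cor:p2p}
For a reversible point to point channel with capacity $C$, the network of Theorem~\ref{thm:rev} gives $|C-D_r|\le\epsilon_r$, where
\begin{equation}\label{eq:prog}
D_r=\frac1r\max I(W,X;Y).
\end{equation}
The maximum is over laws on $\cW\times\cX$ under which $\E\|X\|_1\le\alpha r$ and $\Phi(W,X)$ has the same law as $W$.
\end{corollary}

\begin{remark}
Problem \eqref{eq:prog} is a concave maximization with linear constraints. For a fixed reversible channel, $r=O(\epsilon^{-1}\log^3(1/\epsilon))$ gives accuracy $\epsilon$. If $T(k)$ decays as a power of $k$, the number of variables is then $\exp(O(\epsilon^{-1}\log^4(1/\epsilon)))$. If $T(k)=O(1/\log k)$, it is $\exp(O(\epsilon^{-3}\log^9(1/\epsilon)))$. In comparison, the truncation argument in the introduction calls for a block length of at least order $\epsilon^{-3}$ in dimensions one and three, and exponential in $1/\epsilon$ in dimension two.
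\end{remark}

\begin{remark}
Balance is a block version of the shift-invariance constraint in \cite[Theorem~2]{Source}. Our proof uses the fact that the Hankel matrix linking a block to its past is nearly of rank $O(\log r\log(rV))$. Beckermann and Townsend \cite{BT} proved a bound of this type for positive definite Hankel matrices in spectral norm; we prove the entrywise $\ell_1$ version that we need. The states come from approximation by exponential sums, a standard numerical method \cite{BM}. For modal descriptions of molecular channels, see \cite{Zheng}.
\end{remark}

\section{Capacity of General LTI-Poisson Networks}\label{sec:gen}
We now allow arbitrary hitting probabilities. A strong tap may sit at any lag, so we let a block consist of slots that are far apart.

\begin{definition}\label{def:frame}
A \emph{frame of width} $r$ consists of a period $N$, a partition of $[N]$ into \emph{cells} of at most $r$ slots, and a finitely supported law $\pi_B$ for the inputs $\mathbf X_B$ in each cell $B$. The laws obey the peak constraint, and $\sum_B\E\|X_{l,B}\|_1\le\alpha N$ for each $l$. Cells and laws are extended periodically to $\Z$.

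The \emph{cell network} of $B$ has input $\mathbf x_B$. Its output $\mathbf Y_B$ is generated by \eqref{eq:model} after all other cells in $\Z$ have been filled with independent, unobserved draws from their laws. In one \emph{round}, the cell network of each $B\subseteq[N]$ is used once. Every use has fresh interference and noise.

A code is \emph{compliant} if, in every round, the input to each cell $B$ has law $\pi_B$. It may use randomness shared by all nodes. Let $\cF_r$ be the closure of the set of rates achievable by compliant codes on frames of width $r$, where a round counts as $N$ slots.
\end{definition}

A frame is thus a memoryless network with at most $r$ slots per use, in which the cell index serves as a coded time-sharing variable. For a point to point channel, the memoryless coding theorem and its converse give $\cF_r=[0,F_r]$, where
\begin{equation}\label{eq:Fr}
F_r=\sup_{\text{frames of width }r}\ \frac1N\sum_BI(X_B;Y_B),\qquad X_B\sim\pi_B .
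\end{equation}

\begin{theorem}\label{thm:gen}
For every LTI-Poisson network and every $r\ge2$,
\begin{equation}\label{eq:gen}
\cF_r\subseteq\cC\subseteq\cF_r+\Big[g\big(3\alpha\kappa^{1/3}\big)+2g\big(10sd\sqrt\alpha\,\kappa^{1/3}\big)\Big],
\qquad\kappa=\frac{4sd}{\log r}.
\end{equation}
If every sequence $p_{lj}$ is unimodal, \eqref{eq:gen} also holds with $\kappa=4r^{-1/(sd+1)}$.
\end{theorem}

The proof is in Appendix~\ref{app:gen}. The gap is $O(\log\log r/(\log r)^{1/3})$ in general, and $O(r^{-1/(3sd+3)}\log r)$ in the unimodal case. Neither bound involves the memory, the tail, $\mathsf A$ or $\lambda_0$.

\begin{remark}
The period $N$ is unrestricted. Theorem~\ref{thm:gen} therefore bounds the block size, but not the work needed to find a good frame. Its proof combines the correlated rounding of Kleinberg and Tardos \cite{KT} with Maurey's sampling argument \cite{Pisier}. The principle that an interaction of small Frobenius norm can be frozen at a small entropy cost is familiar from mean-field theory \cite{Basak,Eldan}.
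\end{remark}

The next result shows that no power of $r$ can replace the logarithmic rate in Theorem~\ref{thm:gen}.

\begin{theorem}\label{thm:low}
Let $s=d=1$, $\alpha=\lambda_0=1$ and $\mathsf A=\infty$. There is a constant $c>0$ such that, for every sufficiently large $r$, some response with finite memory satisfies
\[
C-F_r\ge c\,(\log r)^{-5/2}.
\]
Along these responses, $F_r/C\to0$ as $r\to\infty$.
\end{theorem}

See Appendix~\ref{app:low}. For these values of $s,d,\alpha,\lambda_0,\mathsf A$, the width that guarantees a loss of at most $\epsilon$ for all responses is therefore $\exp(\epsilon^{-\Theta(1)})$. Moreover, the additive gap in \eqref{eq:gen} cannot be replaced by a multiplicative factor that is independent of the response.

\section{Conclusions}
The reduction of LTI-Poisson networks to block memoryless networks does not need finite memory. For reversible media, the rate $1/r$ of \eqref{eq:source} survives up to logarithmic factors. For arbitrary responses, scheduled blocks whose size does not depend on the response reach any prescribed additive accuracy. We do not know whether the logarithms in Theorem~\ref{thm:rev} are necessary, or where the true exponent lies between the values $1/3$ and $5/2$ of Theorems~\ref{thm:gen} and \ref{thm:low}.

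\appendices
\section{Coding Lemmas}\label{app:tools}
A \emph{scheme} consists of independent uniform messages $M_{lj}$, an independent finite-valued variable $\Omega$ known to all nodes, and encoders that map $((M_{lj})_j,\Omega)$ to the input of transmitter $l$. On a given network, put $I_{lj}=I(M_{lj};Y_j|\Omega)$, where $Y_j$ is the whole output of receiver $j$. We use two standard facts.

\emph{(F1)} If a scheme occupies a block of uses of a memoryless network, then the rates $I_{lj}$ per block are simultaneously achievable. To see this, repeat the scheme with fresh copies of $\Omega$. Feed each $M_{lj}$ with the symbols of its own random code with independent uniform entries. Each link then sees a memoryless channel from $M_{lj}$ to $(Y_j,\Omega)$. With the codebooks counted as shared randomness, the input in every repetition has the same law as in the scheme.

\emph{(F2)} A random vector of $n$ nonnegative integers with total mean at most $na$ has entropy at most $ng(a)$. In particular, at most $e^{ng(a)}$ such vectors have sum at most $na$.

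\begin{lemma}\label{lem:cont}
Suppose that, in two experiments with the same messages and $\Omega$, receiver $j$ sees $n$ conditionally independent Poisson counts with random intensity vectors $S$ and $S'$. If $\E\|S-S'\|_1\le n\delta$, then the two values of $I_{lj}$ differ by at most $2ng(\delta)$.
\end{lemma}
\begin{proof}
Let the outputs $Y_t$ and $Y'_t$ share a Poisson count of mean $\min(S_t,S'_t)$, and add an independent count of mean $|S_t-S'_t|$ to the appropriate one. Applying (F2) to the positive and negative parts gives $H(Y-Y')\le2ng(\delta)$. Now
$I(M_{lj};Y|\Omega)\le I(M_{lj};Y'|\Omega)+H(Y-Y')$, and the same holds with $Y$ and $Y'$ exchanged.
\end{proof}

The next lemma freezes a label of the codewords. Plain conditioning would make the messages of one transmitter dependent. We avoid this by multicoding, as in \cite{Marton}.

\begin{lemma}\label{lem:freeze}
Take codes of lengths $n\to\infty$ that achieve $R$ on a single-hop network. Let $U_l$ be a function of the codeword of transmitter $l$ with at most $e^{nh}$ values, and let $\psi\ge0$ be a function of $\mathbf U$. Then for each $n$ there are a value $\mathbf u$ and a scheme such that:
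\begin{enumerate}
\item $\psi(\mathbf u)\le4\E\psi(\mathbf U)$;
\item the input of the scheme has the law of the codewords given $\mathbf U=\mathbf u$;
\item $I_{lj}\ge n(R_{lj}-h)-o(n)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\Gamma=\lfloor e^{nh}\rfloor$, and let $\epsilon$ be the error probability. Consider three conditions on $\mathbf u$: that $\psi(\mathbf u)\le4\E\psi(\mathbf U)$, that the conditional error probability is at most $4\epsilon$, and that $\Pr(U_l=u_l)\ge1/(4s\Gamma)$ for all $l$. Each fails with probability at most $1/4$, so some $\mathbf u$ satisfies all three. Let $\mathcal A_l$ be the set of message tuples of transmitter $l$ with $U_l=u_l$. Given $\mathbf U=\mathbf u$, the old messages are uniform on $\prod_l\mathcal A_l$.

Use new messages of sizes $Q'_{lj}=\max\{1,\lfloor Q_{lj}/(n^2\Gamma)\rfloor\}$. For each link, let $\Omega$ contain a table with $Q'_{lj}$ rows, $n\Gamma$ columns, and independent uniform entries in $[Q_{lj}]$. The new messages of transmitter $l$ select one row in each of its $d$ tables. It finds the first column whose $d$ selected entries form a tuple in $\mathcal A_l$, and sends the old codeword of that tuple. There is no such column with probability at most $e^{-n/(4s)}$. In that case it uses a spare uniform element of $\mathcal A_l$, also stored in $\Omega$. The selected tuples are exactly uniform on $\prod_l\mathcal A_l$.

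Each receiver decodes the old message and looks for a row that contains it. The unselected rows are independent of the selected tuple, so one of them contains the old message with probability at most $(Q'_{lj}-1)n\Gamma/Q_{lj}\le1/n$. The total error probability is at most $4\epsilon+se^{-n/(4s)}+sd/n$. Fano's inequality gives the third claim.
\end{proof}

\begin{lemma}\label{lem:inner}
$\cF_r\subseteq\cC$ for every $r$.
\end{lemma}
\begin{proof}
Fix a frame, and let $x_{\max}$ bound the inputs in the supports of its laws. Take a compliant code with $m$ rounds and error probability at most $\epsilon$, where $0<\epsilon<1/16$. Lay its rounds consecutively on $n=mN$ slots, and call each cell of each round a \emph{position}.

Take $L$ independent copies of the code, and divide $[Ln]$ into $L$ segments of length $n$. For each position $c$, draw an independent uniform permutation $\sigma_c$ of $[L]$, known to all nodes. Copy $a$ sends its input for position $c$ at that position of segment $\sigma_c(a)$.

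Fix $k$ and one copy. Around each cell occupied by this copy, consider the other cells that have a slot within distance $k$ of it. Their number is bounded independently of $L$. Hence, with probability $1-O(1/L)$, these neighborhoods are disjoint, lie in $[Ln]$, and have all their cells occupied by distinct copies other than the chosen one. On this event the neighboring inputs are independent draws from the laws $\pi_B$, independent of the chosen copy. Its outputs can then be coupled with those of the frame so that they differ only through molecules with lag above $k$. The expected number of such molecules in the two experiments is at most $2nsd\,x_{\max}T(k)$. Taking $k$ and then $L$ large, each copy is decoded wrongly with probability at most $2\epsilon$. So, with probability at least $1-2\sqrt\epsilon$, at most $\sqrt\epsilon L$ copies fail.

On each link use an outer code over $\Z_{Q_{lj}}$ of length $L$ and distance greater than $2\sqrt\epsilon L$. The greedy construction gives at least $2^{-L}Q_{lj}^{(1-2\sqrt\epsilon)L}$ words. Add shared independent uniform shifts to its symbols, so that the messages of the copies remain independent and uniform. The outer codes correct the failed copies.

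Append $\lceil\epsilon Ln\rceil$ silent slots. By the law of large numbers, the average intensity constraint now fails with probability $o(1)$ as $L\to\infty$. Fix the shared randomness so that a decoding error or a violation has probability at most $3\sqrt\epsilon$, and replace violating codewords by zeros. For large $L$ the rates are at least
\[
\frac{\big((1-2\sqrt\epsilon)\log Q_{lj}-\log2\big)^+}{(1+2\epsilon)n}.
\]
Let $\epsilon\to0$ and $m\to\infty$, and use that $\cC$ is closed.
\end{proof}

Given a partition $\Pi$ of $[n]$, let $B(t)$ be the cell of $t$. The interference between cells is described by
\[
(\Lambda_{lj}x)_t=\sum_{v\in[n]\setminus B(t)}p_{lj}(t-v)x_v,\qquad t\in[n].
\]
For a random input $\mathbf X$, let $\mathbf X'$ be an independent input whose cells are independent and have the same laws as the cells of $\mathbf X$. The \emph{defect} of the law of $\mathbf X$ is
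\[
\Delta=\sum_{l,j}\E\|\Lambda_{lj}(X_l-X'_l)\|_1 .
\]

\begin{lemma}\label{lem:conv}
Take schemes of lengths $n\to\infty$ for the network \eqref{eq:model} that obey the peak constraint and have $\E\|X_l\|_1\le\alpha n$ and $I_{lj}\ge nR_{lj}-o(n)$.
\begin{enumerate}
\item If there are partitions with cells of at most $r$ slots and defect at most $n\delta$, then $((R_{lj}-2g(\delta))^+)_{l,j}\in\cF_r$.
\item In any case, $(R_{lj}^+)_{l,j}\in\cC$.
\end{enumerate}
\end{lemma}
\begin{proof}
Form a frame of period $N=n+\lceil\sqrt n\rceil$. It has the cells of $\Pi$, with $\pi_B$ the law of $\mathbf X_B$, followed by silent singletons. Run the scheme on one round. At a slot $t\le n$, the intensity at receiver $j$ differs from the true one by two terms. The first is $\sum_l(\Lambda_{lj}(X'_l-X_l))_t$, with a fresh copy of $\mathbf X'$ for each cell. The second comes from earlier periods. It involves only lags above $\lceil\sqrt n\rceil$, so its total mean over $t\le n$ is at most $s\alpha nT(\lceil\sqrt n\rceil)=o(n)$.

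By Lemma~\ref{lem:cont}, the scheme has $I_{lj}\ge n(R_{lj}-2g(\delta))-o(n)$ on the frame. The codes given by (F1) are compliant, and $N/n\to1$. This proves the first claim. For the second, use $\Pi=\{[n]\}$, whose defect is zero, and apply Lemma~\ref{lem:inner} to each of the resulting frames.
\end{proof}

\section{Proof of Theorem \ref{thm:rev} and Corollary \ref{cor:p2p}}\label{app:rev}
\subsection{Approximating the response}
For $e\ge1$, let $\mathcal J_e=[1-(2/3)^{e-1},\,1-(2/3)^e]$. Given finitely many adjacent intervals, we interpolate on each at $q\ge2$ equally spaced nodes, including the endpoints. Write the piecewise interpolant of a function $f$ as $\sum_i\phi_i(\rho)f(\rho_i)$. On one interval, the Lagrange polynomials are bounded by the binomial coefficients $\binom{q-1}{0},\dots,\binom{q-1}{q-1}$. Hence $\sum_i|\phi_i(\rho)|\le2^q$.

On an interval $[a,b]\subseteq[0,1]$, the interpolation error for $\rho^u$ is at most $\binom uqb^{u-q}(b-a)^q$, and is zero for $u<q$. We have $\sum_{u\ge q}\binom uqb^{u-q}=(1-b)^{-q-1}$, and $b-a=(1-b)/2$ for $\mathcal J_e$. Therefore
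\begin{equation}\label{eq:int}
\sum_{u\ge0}\Big|\rho^u-\sum_i\phi_i(\rho)\rho_i^u\Big|\le2^{-q}(3/2)^e,\qquad\rho\in\mathcal J_e .
\end{equation}
On an interval of length at most $1/(2r)$, the same sum restricted to $u<r$ is at most $r2^{-q}$.

Fix a link and drop its indices. Let $\sH(t,a)=p(t+a)$ for $t\in[r]$ and $a\ge0$. The matrix $\sH$ maps past inputs, listed backwards, to their contribution to a block. Its transpose maps a block, listed backwards, to its contribution to all later slots.

\begin{lemma}\label{lem:cover}
There is $\Gamma_0$ with $\log\Gamma_0\le K\log^2r\log(rV)$ for which the following holds. The vectors with entries in $[0,r]$ can be divided into at most $\Gamma_0$ classes so that $\|\sH(x-x')\|_1\le3$ within each class. The same is true for $\sH^{\mathsf T}$.
\end{lemma}
\begin{proof}
Let $J$ be the least integer with $(3/2)^J\ge2r$, and let $q=\lceil\log_2(3r^3V)\rceil$. Interpolate on $\mathcal J_1,\dots,\mathcal J_J$ and $[1-(2/3)^J,1]$. For $t\in[r]$, the polynomial $G_t(\rho)=\sum_{u=0}^{t-2}\rho^u$ is then approximated within $3r2^{-q}$ on $[0,1]$. By Definition~\ref{def:rev},
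\[
\sH(t,a)=p(a+1)-\int\rho^a(1-\rho)G_t(\rho)\,\nu(d\rho).
\]
Replacing $G_t$ by its interpolant gives a matrix $\sH_0$ of rank at most $n_0=1+(J+1)q$. Since $\sum_a\rho^a(1-\rho)\le1$,
\[
\sum_{t,a}|\sH(t,a)-\sH_0(t,a)|\le3r^2V2^{-q}\le1/r .
\]
The entries of $\sH$ sum to at most $r$. So the vectors $\sH_0x$ lie in an $\ell_1$ ball of radius $r^2+1$ in a space of dimension at most $n_0$. By comparison of volumes, $\Gamma_0=(2r^2+3)^{n_0}$ unit balls cover them. Classify $x$ by a ball that contains $\sH_0x$. Within a class, $\|\sH_0(x-x')\|_1\le2$ and $\|(\sH-\sH_0)(x-x')\|_1\le1$. The argument uses only the rank and entrywise sums, so it also applies to the transpose.
\end{proof}

\begin{lemma}\label{lem:exp}
There are $\gamma\in[1/(2rk),1/(rk)]$, an integer $n_1\le K\log^2(rkV)$, and nodes $\rho_1,\dots,\rho_{n_1}\in[0,1-\gamma]$ with the following property. Each link has coefficients $c_i$ with $\sum_i|c_i|\le V':=2rV^2/\gamma$, such that $\tilde p(u)=\sum_ic_i\rho_i^{u-1}$ satisfies $\sum_{u\ge1}|p(u)-\tilde p(u)|\le3/r$.
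\end{lemma}
\begin{proof}
Let $J$ be the least integer with $(3/2)^J\ge rk$. Put $\gamma=(2/3)^J$ and $q=\lceil\log_2(rV/\gamma)\rceil$, and interpolate on $\mathcal J_1,\dots,\mathcal J_J$, which cover $[0,1-\gamma]$. Set $c_i=\int\phi_i((1-\gamma)\rho)\,\nu(d\rho)$. Then $\sum_i|c_i|\le2^qV\le V'$. By \eqref{eq:int}, $\tilde p$ is within $V2^{-q}/\gamma\le1/r$ in $\ell_1$ of the sequence $p(u)(1-\gamma)^{u-1}$. That sequence is within $k\gamma+T(k)\le2/r$ of $p$.
\end{proof}

\subsection{The finite block network}
Let $\cX=(r^{-1}\Z\cap[0,\min(\mathsf A,r)])^r$. Apply Lemma~\ref{lem:cover} to $\sH^{\mathsf T}$ for every link, and take the common refinement. This divides $\cX$ into at most $\Gamma_0^{sd}$ classes. On each link, the contributions of two blocks in one class to all later slots differ by at most $3$ in $\ell_1$. Fix a member of least $\ell_1$ norm in each class, and write $\hat x$ for the representative of $x$. Thus $\|\hat x\|_1\le\|x\|_1$ and $\hat0=0$.

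With the nodes of Lemma~\ref{lem:exp}, put $\beta=\gamma/V'$ and
\[
\cW=(\beta\Z\cap[0,r/\gamma])^{n_1},\qquad
\Phi(w,x)_i=\beta\Big\lfloor\frac1\beta\Big(\rho_i^rw_i+\sum_{t=1}^r\rho_i^{r-t}\hat x_t\Big)\Big\rfloor .
\]
The unrounded value lies in $[0,r/\gamma]$ because $1-\rho_i\ge\gamma$. The sets $\cX$ and $\cW$ have the stated sizes.

For each link, Lemma~\ref{lem:cover} applied to $\sH$ gives a set $\mathcal Z$ of at most $\Gamma_0$ nonnegative vectors, such that every $\sH x$ with $0\le x_a\le r$ is within $3$ of $\mathcal Z$. Put $\tilde z(w)_t=\sum_ic_i\rho_i^{t-1}w_i$ for $t\in[r]$. Let $z(w)$ be a point of $\mathcal Z$ nearest to $\tilde z(w)$ in $\ell_1$. This defines the maps $z_{lj}$.

\begin{lemma}\label{lem:track}
Let $x^{(1)},\dots,x^{(m)}\in\cX$ have total intensity at most $\alpha rm$. Let $w^{(1)},\dots,w^{(m)}\in\cW$ satisfy $w^{(b+1)}=\Phi(w^{(b)},x^{(b)})$ for all but $e$ values of $b<m$. Send the blocks consecutively, and let $y^{(b)}$ be the true contribution of the earlier blocks to block $b$ on a given link. Then
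\[
\sum_b\|y^{(b)}-z(w^{(b)})\|_1\le(11+6\alpha)m+2(e+1)rV'/\gamma^2 .
\]
\end{lemma}
\begin{proof}
Replacing all blocks by their representatives changes $(y^{(b)})_b$ by at most $3m$ in $\ell_1$. Replacing $p$ by $\tilde p$ then changes it by at most $3\alpha m$. The result is $(\tilde z(\bar w^{(b)}))_b$, where $\bar w$ follows the unrounded recursion from zero.

The difference $w-\bar w$ is a superposition of errors injected into this linear recursion. In each coordinate, the error is at most $\beta$ at a regular step, and at most $r/\gamma$ at the start or at an exceptional step. An error of size at most $\xi$ in each coordinate changes the subsequent values of $\tilde z$ by a total of at most $\xi\sum_i|c_i|/(1-\rho_i)\le\xi V'/\gamma$. Hence
\[
\sum_b\|y^{(b)}-\tilde z(w^{(b)})\|_1\le(4+3\alpha)m+(e+1)rV'/\gamma^2 .
\]
Since $y^{(b)}$ is within $3$ of $\mathcal Z$, we have $\|y^{(b)}-z(w^{(b)})\|_1\le2\|y^{(b)}-\tilde z(w^{(b)})\|_1+3$. Summing proves the claim.
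\end{proof}

Put $\delta=s(11+6\alpha)/r$. If $e$ stays bounded as the number of blocks grows, Lemmas~\ref{lem:track} and \ref{lem:cont} show that the values of $I_{lj}$ on the true network and on the block network differ by at most $2g(\delta)+o(1)$ per slot.

\subsection{The two inclusions}
\textbf{From the true network to the block network:} Let $R\in\cC$. Apply Lemma~\ref{lem:freeze} with $U_l=(\lfloor X_{l,t}/r\rfloor)_t$ and $\psi=0$. By (F2) we may take $h=g(\alpha/r)$. Subtract the fixed sequence $ru_l$ from the input of transmitter $l$. This does not decrease $I_{lj}$, because a receiver can reproduce its old output by adding independent Poisson counts with known means. The inputs now lie in $[0,\min(\mathsf A,r)]$. Round them down to multiples of $1/r$. By Lemma~\ref{lem:cont}, this costs at most $2g(s/r)$ per slot.

Pad with zeros to a whole number of blocks. Start each transmitter in state zero, and let its states follow $\Phi$. A silent block lowers every nonzero state coordinate by at least $\beta$. After we append $\lceil r/(\gamma\beta)\rceil$ silent blocks, all states have therefore returned to zero. Every realization of this scheme satisfies the two balance conditions, and so does every concatenation of realizations. Apply (F1) on the block network and fix the shared randomness. This gives
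\[
\cC\subseteq\cD_r+\big[g(\alpha/r)+2g(s/r)+2g(\delta)\big].
\]

\textbf{From the block network to the true network:} Take balanced codes with $m\to\infty$ uses that achieve $R\in\cD_r$. Apply Lemma~\ref{lem:freeze} with $n=mr$, $\psi=0$ and
\[
U_l=\big(\hat x_l^{(b)},\,(z_{lj}(w_l^{(b)}))_{j\in[d]}\big)_{b\in[m]} .
\]
We may take $h=2sd(\log\Gamma_0)/r$. Choose one realization of the resulting scheme, and use its states $\mathbf w_*^{(b)}$ in all realizations. The law of the outputs given the messages and $\Omega$ is unchanged, since the values of the maps $z_{lj}$ are frozen. The successors are now the same in all realizations, since $\Phi(w,x)$ depends on $x$ only through $\hat x$. By balance, there is a permutation $\tau$ of $[m]$ such that, in every realization,
\[
\Phi(\mathbf w_*^{(b)},\mathbf x^{(b)})=\mathbf w_*^{(\tau(b))},\qquad b\in[m].
\]

Take $L$ independent copies of this scheme. On the true network, send the blocks of the first cycle of $\tau$ in cyclic order from copy $1$. Send the same cycle, with the same starting point, from copies $2,\dots,L$. Then treat the other cycles in the same way. The input constraints hold, and the recursion for the states fails at most $m$ times. As $L\to\infty$, this scheme has information at least $I_{lj}/(mr)-2g(\delta)-o(1)$ per slot on link $(l,j)$, where $I_{lj}$ refers to one copy on the block network. Apply the second part of Lemma~\ref{lem:conv}, and then let $m\to\infty$. We obtain
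\[
\cD_r\subseteq\cC+\big[2sd(\log\Gamma_0)/r+2g(\delta)\big].
\]
Each term involving $g$ in the two inclusions is at most $K\log r/r$. The bound on $\Gamma_0$ in Lemma~\ref{lem:cover} completes the proof of Theorem~\ref{thm:rev}.

\subsection{The point to point case}
It remains to show that $\cD_r=[0,D_r]$. The input law of a balanced code, averaged over uses and messages, is feasible in \eqref{eq:prog}. Fano's inequality and concavity of mutual information give the converse.

For achievability, mix a feasible law with a small mass at $(w,x)=(0,0)$. Since $\Phi(0,0)=0$, this preserves the equality of the laws of $W$ and $\Phi(W,X)$, and it makes the intensity constraint strict. That equality defines a rational polytope, so rational feasible laws are dense among the feasible laws. A constant composition code with such a composition is balanced, and these codes achieve $I(W,X;Y)$ per use. This proves Corollary~\ref{cor:p2p}.

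\section{Proof of Theorem \ref{thm:gen}}\label{app:gen}
The first inclusion is Lemma~\ref{lem:inner}. We prove the second.

\textbf{Choosing the cells:} For every $n$, we construct a random partition of $[n]$ with cells of at most $r$ slots such that
\begin{equation}\label{eq:cut}
\E\sum_{t\in[n]\setminus B(v)}p_{lj}(t-v)^2\le\kappa\qquad\text{for all }v,l,j .
\end{equation}
Take integers $u_i$ and $L_i\ge1$ with $\prod_iL_i\le r$. Let $f$ be the law of $\sum_ia_iu_i$, where the $a_i$ are independent and uniform on $\{0,\dots,L_i-1\}$. Let $\theta(u)$ be the total variation distance between $f$ and its shift by $u$. Then $\theta$ is even and subadditive, and $\theta(u_i)\le1/L_i$.

Draw independent uniform points $(c,y)$ from $([n]-\operatorname{supp}f)\times[0,1]$. Label slot $t$ with the value $c$ of the first point that satisfies $y<f(t-c)$. Slots with equal labels form a cell. Each cell lies in a translate of $\operatorname{supp}f$, so it has at most $r$ slots. Two slots at distance $u$ get the same label if the first point under either of their two graphs lies under both. This has probability $(1-\theta(u))/(1+\theta(u))$. They are therefore separated with probability at most $2\theta(u)$.

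For general responses, put $\bar p(u)=\max_{l,j}p_{lj}(u)$ and $\eta=sd/\log r$. Use every lag $u$, with $L_u=\max\{1,\lfloor\bar p(u)/\eta\rfloor\}$. Only finitely many $L_u$ exceed one, and $\sum_u\log L_u\le\sum_u\bar p(u)/\eta\le\log r$. Also $L_u\ge\bar p(u)/(2\eta)$. The left side of \eqref{eq:cut} is thus at most $\sum_u2p_{lj}(u)^2/L_u\le4\eta$, as required.

For unimodal responses with modes $m_{lj}$, use the $sd+1$ integers $1$ and $m_{lj}$, each with $L=\lfloor r^{1/(sd+1)}\rfloor$. Then $\theta(u)\le(1+|u-m_{lj}|)/L$, and unimodality gives $p_{lj}(u)\le1/(1+|u-m_{lj}|)$. The left side of \eqref{eq:cut} is at most $2/L\le4r^{-1/(sd+1)}$.

\textbf{Labeling the codewords:} Take codes that achieve $R\in\cC$. Put
\[
c_l(v)=\sum_j\sum_{t\in[n]\setminus B(v)}p_{lj}(t-v)^2 .
\]
By \eqref{eq:cut}, we can fix a partition for each code such that
\begin{equation}\label{eq:fixed}
\sum_{l,v}c_l(v)\E X_{l,v}\le sd\kappa\alpha n .
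\end{equation}
For $y\in\mathbb R^n$, let $y_B$ agree with $y$ on $B$ and vanish elsewhere. Define
\[
\mathcal E_l(y)=\sum_j\Big(\|\Lambda_{lj}y\|_2^2+\sum_B\|\Lambda_{lj}y_B\|_2^2\Big).
\]
Let $\xi=\kappa^{-1/3}$, and fix a codeword $x$ of transmitter $l$. Draw independent variables $\tilde x_v$ with $\tilde x_v/\xi\sim\Po(x_v/\xi)$. They have means $x_v$ and variances $\xi x_v$. Thus $\E\mathcal E_l(x-\tilde x)=2\xi\sum_vc_l(v)x_v$ and $\E\|\tilde x\|_1\le\alpha n$. By Markov's inequality, some realization satisfies both
\begin{equation}\label{eq:label}
\mathcal E_l(x-\tilde x)\le6\xi\sum_vc_l(v)x_v\qquad\text{and}\qquad\|\tilde x\|_1\le3\alpha n .
\end{equation}
Use one such realization as the label $U_l$ of $x$. By (F2), there are at most $e^{nh}$ labels, where $h=g(3\alpha/\xi)$.

\textbf{Bounding the defect:} Let $\psi(\mathbf u)$ be the defect of the law of the codewords given $\mathbf U=\mathbf u$. Under this law, form $\mathbf X'$ as in the definition of the defect. The inputs $X_l$ and $X'_l$ are independent with the same mean, and the cells of $X'_l$ are independent. Hence
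\[
\E\big[(\Lambda_{lj}(X_l-X'_l))_t^2\big]
=\operatorname{Var}\big((\Lambda_{lj}X_l)_t\big)+\sum_B\operatorname{Var}\big((\Lambda_{lj}X_{l,B})_t\big).
\]
Bound each variance by the second moment about the value obtained at $X_l=u_l$. Summing over $j$ and $t$ gives
\[
\sum_j\E\|\Lambda_{lj}(X_l-X'_l)\|_2^2\le\E[\mathcal E_l(X_l-u_l)\mid\mathbf U=\mathbf u].
\]
Average over $\mathbf u$, and apply the Cauchy--Schwarz inequality together with \eqref{eq:fixed} and \eqref{eq:label}:
\[
\E\psi(\mathbf U)\le\sqrt{sdn}\,\sqrt{6\xi sd\kappa\alpha n}=sdn\sqrt{6\alpha}\,\kappa^{1/3}.
\]
Since $4\sqrt6<10$, Lemma~\ref{lem:freeze} gives schemes with defect at most $10sdn\sqrt\alpha\,\kappa^{1/3}$ and with
$I_{lj}\ge n(R_{lj}-g(3\alpha\kappa^{1/3}))-o(n)$.
Their inputs are codewords of the original codes, so the input constraints hold. The first part of Lemma~\ref{lem:conv} now gives \eqref{eq:gen}.

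\section{Proof of Theorem \ref{thm:low}}\label{app:low}
Put $\ell=2\log_2r$ and $m=\lceil\ell^5\rceil$. Let $p(2^i)=1/m$ for $0\le i<m$, and let $p$ vanish elsewhere.

\textbf{Lower bound on $C$:} Let $a=\lceil10\sqrt m\rceil$. Take independent inputs $X_1,\dots,X_n$, equal to $a$ with probability $1/a$ and to zero otherwise. They have mean one, and can be generated from a uniform message in $[a]^n$. For $v\le n-2^m$, let $G=\sum_{i<m}Y_{v+2^i}$. Given the inputs, $G$ is Poisson with mean
\[
m+X_v+\frac1m\sum_{i\ne i'}X_{v+2^i-2^{i'}} .
\]
The differences $2^i-2^{i'}$ with $i\ne i'$ are distinct and nonzero. Given $X_v$, the mean of $G$ is therefore $X_v$ plus a known constant. Its variance is at most $2m+2a$, which is at most $3m$ for large $r$.

By Chebyshev's inequality, a threshold test $\hat X_v$ based on $G$ has both error probabilities at most $12m/a^2<1/8$. Thus $\Pr(\hat X_v=a\mid X_v=a)\ge7/8$, while $\Pr(\hat X_v=a)\le1/8+1/a\le3/8$. Pinsker's inequality gives
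\[
I(X_v;Y)\ge\frac1aD\big(P_{\hat X_v|X_v=a}\,\big\|\,P_{\hat X_v}\big)\ge\frac1{2a}.
\]
Independence implies $I(X;Y)\ge\sum_vI(X_v;Y)$. By the second part of Lemma~\ref{lem:conv}, $C\ge1/(2a)$, which has order $\ell^{-5/2}$.

\textbf{Upper bound on $F_r$:} Join two integers by an edge if their difference is a power of two. We claim that a set of $b$ integers spans at most $b\log_2b$ edges. The proof is the usual induction for the hypercube. Split the set into parts of sizes $b_0,b_1\ge1$ according to the lowest binary digit, say digit $i$, on which its members do not all agree. An edge between the parts must have length exactly $2^i$, so there are at most $2\min(b_0,b_1)$ such edges. The induction closes because
\[
b_0\log_2b_0+b_1\log_2b_1+2\min(b_0,b_1)\le b\log_2b,
\]
by concavity of the binary entropy.

Now fix a frame of width $r$. Every nonempty subset of a cell has a vertex of degree at most $\ell$ within that subset. Remove such vertices one at a time, and assign to each its remaining edges. Every edge inside a cell is then assigned to one endpoint, and no slot receives more than $\ell$ edges.

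Put $\xi=(m/\ell)^{2/3}$, and write $X_v=\xi U_v+X''_v$ with $U_v$ an integer and $0\le X''_v<\xi$. Split the output of a cell $B$ into three parts:
\begin{enumerate}
\item $Y^{(1)}_B$ counts molecules from $X''_B$ along edges assigned to their earlier endpoint. Its total mean is at most $(\ell/m)\E\|X_B\|_1$.
\item $Y^{(2)}_B$ counts the background and the molecules from $X''_B$ along edges assigned to their later endpoint. At slot $t$ it has intensity $1+S_t$, with $0\le S_t\le\ell\xi/m$.
\item The rest comes from $\xi U_B$ and from other cells. It can be generated from $U_B$ and independent randomness.
\end{enumerate}
By data processing,
\[
I(X_B;Y_B)\le H(U_B)+H(Y^{(1)}_B)+I(X_B;Y^{(2)}_B).
\]
Comparing with independent $\Po(1)$ outputs bounds the last term by
\[
\sum_{t\in B}\E\big[(1+S_t)\log(1+S_t)-S_t\big]\le|B|(\ell\xi/m)^2 .
\]
Sum over the cells, and use \eqref{eq:Fr}, (F2) and concavity of $g$. This gives
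\[
F_r\le g(1/\xi)+g(\ell/m)+(\ell\xi/m)^2=O(\ell^{-8/3}\log\ell).
\]
Since $8/3>5/2$, both claims of Theorem~\ref{thm:low} follow.

\end{document}
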